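# Optimal nodes for the minimal eigenvalue of B-bases collocation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed nodes, the normalized B-basis maximizes the minimal eigenvalue of the collocation matrix among the normalized totally positive bases of a space. We determine the best nodes. In a Chebyshev space of continuous functions of dimension at least three with such a basis, exactly one pair of basis and nodes is optimal. The nodes are the extremal points of an oscillating function whose extreme values are proportional to its coefficients, and an exchange algorithm converges to them. The minimal singular value also has a unique optimal pair. For the Bernstein basis of degree $n$, the optimal eigenvalue is $\gamma^{n+o(n)}$, where $\gamma$ is given by a variational formula and $0.6<\gamma<0.63$. This is exponentially larger than the value $2^{-n+o(n)}$ at the Chebyshev extrema. However, the condition number at the optimal nodes grows like $n^{(\log(1/\gamma)+o(1))n}$.

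**Key words.** totally positive matrices, B-basis, minimal eigenvalue, optimal nodes, Bernstein basis, conditioning

## 1. Introduction

A matrix with no negative minors is called *totally positive* (TP). In approximation theory and computer aided geometric design, TP matrices often arise by collocation (see [1], [18]). Given a basis $(u_0,\dots,u_n)$ of a space $\mathcal U$ of functions on $[a,b]$, its *collocation matrix* at increasing nodes $t_i$ is $(u_j(t_i))_{i,j}$. The basis is *normalized totally positive* (NTP) if its functions add up to $1$ and all these matrices are TP. Carnicer and Peña [4] showed that a space with an NTP basis has a distinguished one, the *normalized B-basis*, from which all the others are obtained by corner cutting. For the polynomials of degree at most $n$ on $[0,1]$, it is the Bernstein basis
$$b_i^n(t)=\binom ni t^i(1-t)^{n-i},\qquad i=0,\dots,n. \tag{1.1}$$

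Delgado and Peña [8] proved that, at any fixed nodes, the normalized B-basis is the best NTP basis for three criteria. It has the largest minimal eigenvalue $\lambda_{\min}$, the largest minimal singular value $\sigma_{\min}$ and the smallest condition number $\kappa_\infty$. The first criterion governs progressive iterative approximation, whose iteration matrix has spectral radius $1-\lambda_{\min}$ (see [14], [7]). It is natural to ask which nodes are best, and whether the three criteria still agree when the nodes are free.

For $\kappa_\infty$ the answer is known: one takes the extremal points of the equioscillating function of the space (see [9], [16] and [3] for splines, and [11] for the related problem for Vandermonde matrices). We have found no earlier study of the optimal nodes for $\lambda_{\min}$. For the Bernstein basis there are two benchmarks. The nodes $i/n$ give $\lambda_{\min}=n!/n^n=e^{-n+o(n)}$ (see [5]), and the Chebyshev extrema give $\lambda_{\min}\ge1/\kappa_\infty=2^{-n+o(n)}$.

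In this paper, we solve the problem for Chebyshev spaces of continuous functions with an NTP basis and $n\ge2$. Spline spaces with interior knots are not covered. We prove that exactly one pair of NTP basis and nodes maximizes $\lambda_{\min}$, we characterize it, and we give a convergent algorithm with two-sided bounds. We also prove uniqueness for $\sigma_{\min}$.

For the Bernstein basis, the three criteria turn out to disagree strongly. The largest possible minimal eigenvalue $\Lambda_n$ satisfies
$$\lim_{n\to\infty}\Lambda_n^{1/n}=\gamma,\qquad 0.6<\gamma<0.63,$$
whereas the optimal nodes for $\sigma_{\min}$ or $\kappa_\infty$ only give the rate $1/2$. We identify $\gamma$ by a variational formula, but not in closed form. For $k\le n/2$, the $k$th optimal node equals $\Lambda_n^{1/k}$ up to a factor polynomial in $n$, and this makes the condition number superexponential.

Our main tool is interpolation at extremal points. The existence and uniqueness of a function with prescribed extreme values goes back to Davis [6] (see [10] for Chebyshev systems), and the exchange iteration that computes it goes back to Kammerer [13]. Monotone dependence on the extreme values has been used in extremal problems by Bojanov and Rahman [2]. We prove the version of these facts that we need and combine it with Perron–Frobenius theory.

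Section 2 fixes the notation and collects auxiliary results. Section 3 contains the results for Chebyshev spaces, and Section 4 treats the Bernstein basis. Section 5 presents examples and some open questions.

## 2. Basic notations and auxiliary results

Indices start at $0$, inequalities between vectors or matrices are entrywise, $|A|:=(|a_{ij}|)$ and $J:=\operatorname{diag}(1,-1,\dots,(-1)^n)$. We write $\rho$ for the spectral radius and $\kappa_\infty(A):=\|A\|_\infty\|A^{-1}\|_\infty$. The Perron–Frobenius theory that we use can be found in [15].

Parts (i) and (ii) of the next result are in [1] and [18]. Part (iii) is a case of Whitney's reduction theorem [20].

**Theorem 2.1.** *Let $A$ be a TP matrix.*

(i) *If $A$ is nonsingular, then its eigenvalues and diagonal entries are positive, and $JA^{-1}J=|A^{-1}|$ is TP.*

(ii) *$Ax$ has no more sign changes than $x$, zero entries being discarded.*

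(iii) *If the first column of $A$ consists of ones, then $(a_{kj}-a_{k-1,j})_{k,j\ge1}$ is TP.*

From now on, $n\ge2$ and $\mathcal U$ is an $(n+1)$-dimensional space of continuous functions on $[a,b]$ with an NTP basis. We assume that it is a *Chebyshev space*, that is, its nonzero functions have at most $n$ zeros. Its normalized B-basis is $(b_0,\dots,b_n)$. Let
$$T:=\{\mathbf t: a\le t_0<\dots<t_n\le b\},\qquad T_0:=\{\mathbf t\in T:t_0=a,\ t_n=b\},$$
$$M(\mathbf t):=(b_j(t_i))_{i,j},\qquad N(\mathbf t):=|M(\mathbf t)^{-1}|.$$
Thus $\lambda_{\min}(M(\mathbf t))=1/\rho(N(\mathbf t))$.

In the following theorem, (i) and (ii) are from Sections 3 and 4 of [4], and (iii) is Corollary 3.2 (i) of [8] applied to the identity matrix.

**Theorem 2.2.**

(i) *$\inf\{b_i(t)/b_j(t):b_j(t)\ne0\}=0$ whenever $i\neq j$.*

(ii) *Every NTP basis of $\mathcal U$ equals $(b_0,\dots,b_n)K$ for a nonsingular stochastic TP matrix $K$.*

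(iii) *Such a matrix satisfies $|K^{-1}|\ge I$.*

All collocation matrices of an NTP basis at $\mathbf t\in T$ are nonsingular. By Theorem 2.1 (i), the functions of the basis are therefore positive on $(a,b)$, and $b_0(a)>0$. Since $b_j/b_0$ is nondecreasing, Theorem 2.2 (i) gives $b_j(a)=0$ for $j>0$. Hence $b_0(a)=1$ and, similarly, $b_n(b)=1$.

These collocation matrices can be reducible. The next lemma is a substitute for irreducibility.

**Lemma 2.3.** *Let $A$ be the collocation matrix of an NTP basis of $\mathcal U$ at $\mathbf t\in T$, and let $P:=|A^{-1}|$.*

(i) *$p_{i,i-1}>0$ and $p_{i,i+1}>0$ for $0<i<n$.*

(ii) *If $y\ge0$, $y_0=y_n=0$, $Py\ge ry$ and $Py\ne ry$, then $\rho(P)>r$.*

*Proof.* (i) The matrix $P$ is TP with positive diagonal. If $p_{i,i+1}=0$, then its $2\times2$ minors force $p_{kl}=0$ for all $k\le i<l$. The same block of $A$ then vanishes, which contradicts $a_{i,i+1}>0$. The other entry is treated in the same way.

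(ii) Let $z:=P^ny\neq0$. If $z_i>0$, then the graph of $P$ has a path from $i$ to an index in $\{1,\dots,n-1\}$. By (i), it has paths from $i$ to all indices. As the diagonal is positive, row $i$ of $P^n$ is positive. So $Pz-rz=P^n(Py-ry)$ is nonnegative, and positive wherever $z$ is. Hence $Pz\ge(r+\varepsilon)z$ for some $\varepsilon>0$, and $\rho(P)>r$. ∎

Let $\mathcal Y:=\{y\ge0:y_1,\dots,y_{n-1}>0\}$. We call $f\in\mathcal U$ *oscillating* if the vector $y=((-1)^if(t_i))_i$ belongs to $\mathcal Y$ for some $\mathbf t\in T$. In that case
$$f=\sum_{j=0}^n(-1)^jc_jb_j,\qquad c=c(f):=N(\mathbf t)y\in\mathcal Y.$$
The following lemma describes the shape of such a function.

**Lemma 2.4.** *Let $f$, $\mathbf t$ and $y$ be as above. There is a unique $\mathbf x=\mathbf x(f)\in T_0$ such that $(-1)^if$ is strictly increasing on $[x_{i-1},x_i]$ for $i=1,\dots,n$. It depends continuously on $f$ and satisfies*
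$$t_{i-1}<x_i,\qquad x_{i-1}<t_i,\qquad i=1,\dots,n.\tag{2.1}$$
*Moreover, $h_i(f):=(-1)^if(x_i)\ge y_i$, with equality only if $t_i=x_i$.*

*Proof.* Put $B_j:=b_j+\dots+b_n$. The collocation matrices of $(B_0,\dots,B_n)$ are products of TP matrices, and $B_0=1$. Expand $f$ in this basis and apply Theorem 2.1 (iii) and (ii). It follows that the increments of $f$ along any increasing sequence of points have at most $n-1$ sign changes.

Since $\mathcal U$ is a Chebyshev space containing the constants, $f$ takes each value finitely often, so its local extrema are strict. Hence it has at most $n-1$ local extrema in $(a,b)$. They divide $[a,b]$ into at most $n$ intervals of strict monotonicity.

We have $(-1)^i(f(t_i)-f(t_{i-1}))=y_i+y_{i-1}>0$. So $(t_{i-1},t_i)$ meets the interior of one of those intervals on which $(-1)^if$ increases. The $n$ intervals so obtained are distinct and ordered from left to right, and so they are all the intervals. This gives $\mathbf x$ and (2.1), and the last assertion follows from (2.1).

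Finally, an oscillating function close to $f$ has a local extremum near each of $x_1,\dots,x_{n-1}$, and it has no others in $(a,b)$. This proves the continuity. ∎

We call $\mathbf x(f)$ the *extremal points* of $f$ and $h(f)$ its *heights*. Observe that $c(f)=N(\mathbf x(f))\,h(f)$.

## 3. Main results

Our first theorem says that, among the functions of $\mathcal U$ passing through given alternating values, the one that does not overshoot them has the smallest coefficients.

**Theorem 3.1.** *For each $y\in\mathcal Y$ there is exactly one oscillating $f$ with $h(f)=y$. It satisfies $N(\mathbf t)y\ge c(f)$ for all $\mathbf t\in T$, with equality only if $\mathbf t=\mathbf x(f)$.*

*Proof.* For $\mathbf t\in T$, let $f_{\mathbf t}\in\mathcal U$ take the values $(-1)^iy_i$ at the nodes $t_i$, and put $c(\mathbf t):=c(f_{\mathbf t})=N(\mathbf t)y$. The map $\Phi(\mathbf t):=\mathbf x(f_{\mathbf t})$ is continuous from $T$ to $T$. Its fixed points correspond to the oscillating functions with heights $y$. Since $c(\mathbf t)=N(\Phi(\mathbf t))h(f_{\mathbf t})$, Lemma 2.4 gives
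$$c(\Phi(\mathbf t))\le c(\mathbf t),\quad\text{with equality only if }\Phi(\mathbf t)=\mathbf t.\tag{3.1}$$

We first show that every orbit $\mathbf t^k=\Phi^k(\mathbf t)$ converges to a fixed point. By (3.1), $f_{\mathbf t^k}$ converges to some $g\in\mathcal U$. A cluster point $\mathbf z$ of the orbit is nondecreasing and satisfies $g(z_i)=(-1)^iy_i$. Consecutive values are different, so $\mathbf z\in T$ and $g=f_{\mathbf z}$. By continuity, $c(\Phi(\mathbf z))=\lim c(\mathbf t^k)=c(\mathbf z)$. Thus $\mathbf z=\Phi(\mathbf z)=\mathbf x(g)$, and the cluster point is unique.

Now let $\mathbf x$ be a fixed point, and let $V$ be the open neighborhood of $\mathbf x$ in $T$ defined by (2.1). For $\mathbf t\in V$ we have $(-1)^if_{\mathbf x}(t_i)\le y_i$, with equality only if $t_i=x_i$. Multiplying by $N(\mathbf t)$, we obtain
$$c(\mathbf x)\le c(\mathbf t),\qquad c(\mathbf x)\ne c(\mathbf t),\qquad\text{for }\mathbf t\in V\setminus\{\mathbf x\}.$$
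Condition (2.1) is symmetric in $\mathbf x$ and $\mathbf t$. Therefore $V$ contains no other fixed point.

Choose a compact neighborhood $C\subset V$ of $\mathbf x$ and an open neighborhood $W\subset C$ with $\Phi(W)\subset C$. Let $S(\mathbf t):=\sum_jc_j(\mathbf t)$. By compactness, there is $m>S(\mathbf x)$ with $S\ge m$ on $C\setminus W$. By (3.1), $\Phi$ maps the open set $\{\mathbf t\in W:S(\mathbf t)<m\}$ into itself, so all orbits that enter this set converge to $\mathbf x$. Hence the set of points whose orbits converge to $\mathbf x$ is open.

These disjoint open sets, one for each fixed point, cover the convex set $T$. So there is only one fixed point $\mathbf x$. Applying (3.1) along the orbit of $\mathbf t$ gives $c(\mathbf t)\ge c(\mathbf x)$, with equality only if $\mathbf t=\mathbf x$. ∎

Together with Theorem 2.2, this lets us vary the basis and the nodes at the same time.

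**Corollary 3.2.** *Let $f$ be oscillating, and let $A$ be the collocation matrix of an NTP basis of $\mathcal U$ at $\mathbf t\in T$. Then $|A^{-1}|\,h(f)\ge c(f)$. Equality holds only for the normalized B-basis and $\mathbf t=\mathbf x(f)$.*

*Proof.* With $A=M(\mathbf t)K$, we have
$$|A^{-1}|h(f)=|K^{-1}|N(\mathbf t)h(f)\ge N(\mathbf t)h(f)\ge c(f).$$
Equality forces $\mathbf t=\mathbf x(f)$ and $|K^{-1}|c(f)=c(f)$. Since $|K^{-1}|\ge I$ and $c(f)\in\mathcal Y$, the columns $1,\dots,n-1$ of $K$ are then those of $I$. As $K$ is stochastic, the same holds for these rows. Finally, $-k_{0n}$ and $-k_{n0}$ are $2\times2$ minors of $K$, so they vanish and $K=I$. ∎

We can now solve the problem for the minimal eigenvalue. For $\mathbf t\in T_0$, the first and last rows of $N(\mathbf t)$ are those of $I$. The *inner block*, with indices $1,\dots,n-1$, is irreducible by Lemma 2.3 (i). All eigenvalues of $N(\mathbf t)$ are at least $1$, because $M(\mathbf t)$ is stochastic. So the Perron root of the inner block is $1/\lambda(\mathbf t)$, where $\lambda(\mathbf t):=\lambda_{\min}(M(\mathbf t))$.

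Let $y(\mathbf t)$ be the Perron vector of this block, with sum $1$ and extended by $y_0=y_n=0$. Let $g_{\mathbf t}\in\mathcal U$ take the values $(-1)^iy_i(\mathbf t)$ at the nodes. Then $c(g_{\mathbf t})=y(\mathbf t)/\lambda(\mathbf t)$. We define the *exchange step* by $\Psi(\mathbf t):=\mathbf x(g_{\mathbf t})$.

**Theorem 3.3.** *Let $\Lambda$ be the supremum of the minimal eigenvalue of the collocation matrix, over all NTP bases of $\mathcal U$ and all $\mathbf t\in T$.*

(i) *Exactly one pair attains $\Lambda$. It consists of the normalized B-basis and nodes $\mathbf t^*\in T_0$.*

(ii) *Up to a positive factor, there is exactly one oscillating $f^*$ with $f^*(a)=f^*(b)=0$ and $h(f^*)$ proportional to $c(f^*)$. It satisfies $\mathbf x(f^*)=\mathbf t^*$ and $h(f^*)=\Lambda\,c(f^*)$.*

(iii) *For every $\mathbf t\in T_0$, the numbers $\lambda(\Psi^k(\mathbf t))$ increase to $\Lambda$, and $\Psi^k(\mathbf t)\to\mathbf t^*$.*

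(iv) *Every oscillating $f$ with $f(a)=f(b)=0$ satisfies*
$$\min_{0<i<n}\frac{h_i(f)}{c_i(f)}\le\Lambda\le\max_{0<i<n}\frac{h_i(f)}{c_i(f)}.$$

*Proof.* The map $\Psi:T_0\to T_0$ is continuous. With $h:=h(g_{\mathbf t})$, Lemma 2.4 gives
$$N(\Psi(\mathbf t))h=y(\mathbf t)/\lambda(\mathbf t)\le h/\lambda(\mathbf t),$$
and some inner entry is strictly smaller unless $\Psi(\mathbf t)=\mathbf t$. By the irreducibility of the inner block,
$$\lambda(\Psi(\mathbf t))>\lambda(\mathbf t)\quad\text{unless }\Psi(\mathbf t)=\mathbf t.\tag{3.2}$$
The function $\lambda$ extends continuously to the closure of $T_0$, and it vanishes when two nodes coincide. So the sets $\{\mathbf t\in T_0:\lambda(\mathbf t)\ge\varepsilon\}$, $\varepsilon>0$, are compact, and $\lambda$ attains its maximum on $T_0$. By (3.2), a maximizer $\mathbf t$ is a fixed point of $\Psi$. Then $g_{\mathbf t}$ has the properties required in (ii).

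(i), (ii) Let $f$ be any oscillating function with $f(a)=f(b)=0$ and $h(f)=\theta c(f)$. Then $h(f)$ is a Perron vector of the inner block at $\mathbf x(f)$, and $\lambda(\mathbf x(f))=\theta$. Let $A$ correspond to any pair other than the normalized B-basis with the nodes $\mathbf x(f)$. By Corollary 3.2, $|A^{-1}|h(f)\ge h(f)/\theta$, and the two vectors are different. Lemma 2.3 (ii) gives $\lambda_{\min}(A)<\theta$. Hence $\theta=\Lambda$, the optimal pair is unique, its nodes are $\mathbf x(f)$, and $f$ is a positive multiple of $g_{\mathbf t^*}$.

(iii) By (3.2), the orbit stays in a compact subset of $T_0$ and each cluster point is a fixed point of $\Psi$. By (ii), the only fixed point is $\mathbf t^*$.

(iv) Let $m_1$ and $m_2$ be the minimum and the maximum, and let $h:=h(f)$. From $N(\mathbf x(f))h=c(f)\le h/m_1$ we obtain $\lambda(\mathbf x(f))\ge m_1$. From $N(\mathbf t^*)h\ge c(f)\ge h/m_2$ we obtain $\Lambda\le m_2$. ∎

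The minimal singular value admits a similar treatment.

**Theorem 3.4.** *Exactly one pair, formed by an NTP basis of $\mathcal U$ and nodes in $T$, maximizes the minimal singular value of the collocation matrix. It consists of the normalized B-basis and nodes $\mathbf s^*\in T_0$. These are the extremal points of an oscillating function whose coefficient vector is a right singular vector of $M(\mathbf s^*)$ for $\sigma_{\min}$.*

*Proof.* For $\mathbf t\in T$, write $N=N(\mathbf t)$ and $\sigma(\mathbf t):=\sigma_{\min}(M(\mathbf t))$. By Lemma 2.3 (i), $NN^T=J(M^TM)^{-1}J$ is irreducible. Let $c>0$ be its Perron vector with $\|c\|_2=1$, and put $\varphi_{\mathbf t}:=\sum_j(-1)^jc_jb_j$. This function depends continuously on $\mathbf t$. Its values at the nodes are $(-1)^iy_i$, where
$$y=N^{-1}c=\sigma(\mathbf t)^2N^Tc>0,\qquad\|y\|_2=\sigma(\mathbf t).$$
In particular, it is oscillating.

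By compactness, as in the previous proof, $\sigma$ attains its maximum at some $\mathbf t\in T$. Let $\mathbf x:=\mathbf x(\varphi_{\mathbf t})$, and suppose that $t_i\ne x_i$ for some $i$. Form $\mathbf t'$ by moving $t_i$ slightly towards $x_i$. By Lemma 2.4, $t_i$ and $t_i'$ lie in one monotonicity interval of $\varphi_{\mathbf t'}$, and
$$0<(-1)^i\varphi_{\mathbf t'}(t_i)<(-1)^i\varphi_{\mathbf t'}(t_i').$$
Therefore
$$\sigma(\mathbf t)^2\le\sum_k\varphi_{\mathbf t'}(t_k)^2<\sum_k\varphi_{\mathbf t'}(t_k')^2=\sigma(\mathbf t')^2,$$
a contradiction. So $\mathbf t=\mathbf x$ and $y=h(\varphi_{\mathbf t})$. For the matrix $A$ of any other pair, Corollary 3.2 gives $\|\,|A^{-1}|y\,\|_2>\|c\|_2=1$. Hence $\|A^{-1}\|_2>1/\sigma(\mathbf t)$. ∎

Taking $y=(1,\dots,1)^T$ in Theorem 3.1 recovers the known optimal nodes for $\kappa_\infty$.

**Examples 3.5.** The results of this section apply to the following Chebyshev spaces, in dimension at least three. Their normalized B-bases are listed in Examples 3.4 of [8].

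(a) Polynomials of bounded degree on a compact interval.

(b) The span of a rational Bernstein basis with positive weights.

(c) Even trigonometric polynomials of bounded degree on $[0,\pi]$.

(d) Trigonometric polynomials of bounded degree on $[-A,A]$, with $A<\pi/2$ (see [8] and also [17]).

## 4. The Bernstein basis

In this section, $b_i=b_i^n$ is given by (1.1) and $\Lambda_n$ is the corresponding value of $\Lambda$. By uniqueness, the optimal nodes are symmetric: $t^*_{n-k}=1-t^*_k$.

We use the variable $\xi=\log(t/(1-t))$. The nodes $\mathbf t\in T_0$ become $-\infty=\xi_0<\xi_1<\dots<\xi_n=+\infty$. Define
$$H(\alpha):=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha),\qquad D(\alpha,\xi):=\log(1+e^\xi)-\alpha\xi-H(\alpha)\ge0,$$
$$\Gamma_z(w):=\log\frac{1+z^{\operatorname{sgn}w}e^{-|w|}}{1-e^{-|w|}},\qquad z>0,$$
with $\Gamma_z(0):=+\infty$ and $\Gamma_z(\pm\infty):=0$. The kernel $\Gamma_z$ is nonnegative, and it decreases with $|w|$ on each side of $0$. Also, $\Gamma_1(w)=\log\coth(|w|/2)$ and $\int_{\mathbb R}\Gamma_1=\pi^2/2$.

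Let $\mu$ be a probability measure on $\mathbb R$ without atoms, with distribution function $F$. We put $S_\mu:=\{\xi\in\operatorname{supp}\mu:0<F(\xi)<1\}$ and
$$R_\mu(\xi):=D(F(\xi),\xi)+\inf_{z>0}\int\Gamma_z(\eta-\xi)\,d\mu(\eta).$$
The constant that governs $\Lambda_n$ is
$$L:=\inf_\mu\ \sup_{\xi\in S_\mu}R_\mu(\xi),\qquad\gamma:=e^{-L}.\tag{4.1}$$

The following lemma determines the minimal eigenvalue up to polynomial factors.

**Lemma 4.1.** *Let $\mathbf t\in T_0$ and $N=N(\mathbf t)$. For $0<i<n$, let*
$$r_i:=D(i/n,\xi_i)+\frac1n\inf_{z>0}\sum_{k\ne i}\Gamma_z(\xi_k-\xi_i).$$
*Then $N_{ii}\,b_i(t_i)\ge1$ and*
$$\frac{e^{nr_i}}{n+1}\le N_{ii}\le(n+1)e^{nr_i},\qquad\max_{0<i<n}N_{ii}\le\frac1{\lambda(\mathbf t)}\le\sum_{0<i<n}N_{ii}.$$

*Proof.* For $0\le i\le n$, the $i$th Lagrange polynomial has Bernstein coefficients $(-1)^{i+j}N_{ji}$. Writing it as a form in $t$ and $1-t$ and changing the sign of the first variable, we get
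$$\sum_j\binom njN_{ji}X^jY^{n-j}=\prod_{k\ne i}\frac{(1-t_k)X+t_kY}{|t_i-t_k|}.\tag{4.2}$$
For $0<i<n$, take $X=zt_i$ and $Y=1-t_i$. This gives
$$Q(z):=\sum_jN_{ji}\,b_j(t_i)z^j=z^i\prod_{k\ne i}\exp\Gamma_z(\xi_k-\xi_i).$$
Expanding the product shows that the coefficient $N_{ii}b_i(t_i)$ of $z^i$ is at least $1$. This coefficient is also at most $\inf_zQ(z)/z^i$.

The zeros of $Q$ are real and nonpositive, so its coefficients form a log-concave sequence. Hence the term of degree $i$ is the largest one for some $z>0$, and $\inf_zQ(z)/z^i\le(n+1)N_{ii}b_i(t_i)$. The bounds for $N_{ii}$ now follow from the standard inequalities $e^{nH(i/n)}/(n+1)\le\binom ni\le e^{nH(i/n)}$.

Finally, the inner block of $N$ is nonnegative and has positive eigenvalues. So its Perron root lies between its largest diagonal entry and its trace. ∎

The next lemma passes to the limit. For nodes in $T_0$, we write $\mu_n:=\frac1n\sum_{k=1}^{n-1}\delta_{\xi_k}$.

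**Lemma 4.2.** *Suppose that, along a sequence of degrees $n\to\infty$, the measures $\mu_n$ converge weakly to a probability measure $\mu$ on $\mathbb R$, and that $\lambda(\mathbf t)\ge e^{-(C+o(1))n}$. Then $\mu$ has no atoms and $R_\mu\le C$ on $S_\mu$.*

*Proof.* Given $\xi\in\operatorname{supp}\mu$, choose $i=i(n)$ with $\xi_i\to\xi$. By Lemma 4.1, there are $z_n>0$ with
$$D(i/n,\xi_i)+\frac1n\sum_{k\ne i}\Gamma_{z_n}(\xi_k-\xi_i)\le C+o(1).\tag{4.3}$$
Since $\Gamma_z(w)\ge-\log(1-e^{-|w|})$, we get $-\mu(\{\xi\})\log(1-e^{-\delta})\le C$ for every $\delta>0$. So $\mu$ has no atoms, and $i/n\to F(\xi)$.

Let $0<F(\xi)<1$. On each side of $\xi_i$, a fixed proportion of the nodes lies within a fixed distance. Hence (4.3) keeps $z_n$ in a compact subset of $(0,\infty)$, and we may assume that $z_n\to z$. Replace $\Gamma_{z_n}$ in (4.3) by the bounded continuous function $\min(\Gamma_{z_n},m)$. Letting $n\to\infty$ and then $m\to\infty$ gives $R_\mu(\xi)\le C$. ∎

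We also need the image $\nu$ of the arcsine distribution of $[0,1]$ in the variable $\xi$. Its distribution function is $\frac2\pi\arctan e^{\xi/2}$ and its density is $\frac1{2\pi}\operatorname{sech}(\xi/2)$. The classical arcsine averages in $s$ of $\log|t-s|$ and of $\log(A(1-s)+Bs)$, for $t\in[0,1]$ and $A,B>0$, are $-\log4$ and $2\log\frac{\sqrt A+\sqrt B}2$. They give
$$\int\Gamma_1(\eta-\xi)\,d\nu(\eta)=\log\Big(1+\operatorname{sech}\frac\xi2\Big),\qquad R_\nu(0)=\inf_{z>0}\log\frac{(1+\sqrt z)^2}{2\sqrt z}=\log2.\tag{4.4}$$

We are ready to determine the rate of $\Lambda_n$.

**Theorem 4.3.** *Let $L$ and $\gamma$ be given by (4.1).*

(i) *$\Lambda_n\ge\gamma^n/n^2$ for all $n\ge2$.*

(ii) *$\gamma>0.6$.*

(iii) *$\Lambda_n^{1/n}\to\gamma$. The measures $\mu_n$ of the optimal nodes are tight, and each of their weak limit points attains the infimum in (4.1).*

(iv) *$\gamma<0.63$.*

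*Proof.* (i) Given $\mu$, take the nodes $\xi_k:=\min\{\xi:F(\xi)=k/n\}\in S_\mu$ for $0<k<n$. For $i<k<n$, the monotonicity of the kernel gives
$$\Gamma_z(\xi_k-\xi_i)\le n\int_{\xi_{k-1}}^{\xi_k}\Gamma_z(\eta-\xi_i)\,d\mu(\eta).$$
For $0<k<i$, the same holds with the interval $[\xi_k,\xi_{k+1}]$. Thus $r_i\le R_\mu(\xi_i)$, and Lemma 4.1 gives
$$\lambda(\mathbf t)\ge n^{-2}\exp\Big(-n\sup_{S_\mu}R_\mu\Big).\tag{4.5}$$
Optimizing over $\mu$ proves (i).

(ii) Let $\bar\mu$ be $\frac35\nu$ plus $\frac25$ times the uniform distribution on $[-12,12]$. For $x\ge0$, put
$$\tau:=\operatorname{sech}\frac x2,\qquad\alpha:=F(-x)=\frac6{5\pi}\arctan e^{-x/2}+\frac{\max(12-x,0)}{60}.$$
Taking $z=1$ and using (4.4) and the symmetry of $\bar\mu$, we obtain
$$R_{\bar\mu}(\pm x)\le G(x):=\frac35\log(1+\tau)+\frac{\pi^2}{120}+\alpha x+\log(1+e^{-x})-H(\alpha).$$
We show that $G\le0.51$. For $x\ge10$,
$$G(x)\le\frac35\tau+\frac{\pi^2}{120}+\frac6{5\pi}xe^{-x/2}+\frac{x\max(12-x,0)}{60}+e^{-x}.$$
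The right-hand side is decreasing for $x\ge10$, and it is less than $0.45$ at $x=10$.

On $[0,10]$ we have $\alpha'=-\phi$, where $\phi:=\frac{3\tau}{10\pi}+\frac1{60}$, and $\alpha''\ge0$. Differentiation gives
$$G''=\frac{3\tau}{20(1+\tau)}+\frac{\tau^2}{10}-2\phi+\frac{\phi^2}{\alpha(1-\alpha)}+\alpha''\Big(x-\log\frac{1-\alpha}\alpha\Big).$$
The last term is nonnegative, because $\alpha\ge1/(1+e^x)$. Indeed, $\alpha$ is a convex combination of $\frac2\pi\arctan e^{-x/2}$ and $(12-x)/24$. The first is at least $1/(1+e^x)$ because $\sin^2\theta\le2\theta/\pi$ on $[0,\pi/4]$. The second is at least $1/(1+e^x)$ because the latter is convex and the inequality holds at $0$ and $10$. Therefore
$$G''\ge\frac{3\tau}{40}+\frac{\tau^2}{10}-2\phi+4\phi^2\ge0.136\,\tau^2-0.104\,\tau-0.033\ge-0.053.$$
So $G$ exceeds its piecewise linear interpolant at the integers by at most $0.053/8<0.007$. By Table 4.1, $G\le0.51$. Hence $L\le0.51<\log(5/3)$.

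| $x$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $G(x)\le$ | .499 | .499 | .500 | .502 | .503 | .501 | .491 | .469 | .431 | .373 | .295 |

*Table 4.1. Values of $G$, rounded upward.*

(iii) By Lemma 4.1, $\Lambda_n\le1/N_{kk}\le b_k(t_k^*)\le(en\,t_k^*/k)^k$. Hence
$$t_k^*\ge\frac k{en}\,\Lambda_n^{1/k},\qquad1\le k\le n,\tag{4.6}$$
the case $k=n$ being trivial. By (i) and (ii), for each $\varepsilon>0$ the nodes $t_k^*$ with $k\ge\varepsilon n$ are bounded away from $0$, uniformly in $n$. By symmetry, the measures $\mu_n$ are tight.

Let $C:=\liminf\frac1n\log(1/\Lambda_n)$, and choose a subsequence that attains $C$ and along which $\mu_n$ converges. Lemma 4.2 gives $L\le C$, while (i) gives $\limsup\frac1n\log(1/\Lambda_n)\le L$. So the limit exists and equals $L$. Lemma 4.2 with $C=L$ proves the last assertion.

(iv) Let $n$ be a multiple of $20$, $k:=3n/20$ and $m:=7n/10$. With $T_m$ the Chebyshev polynomial, consider
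$$f(t):=t^k(1-t)^k\,T_m(1-2t)=\sum_{j=0}^m(-1)^j\binom{2m}{2j}t^{k+j}(1-t)^{n-k-j}.$$
Replace $t^k(1-t)^k$ by $\prod_{l=0}^{k-1}(t-l\delta)(1-l\delta-t)$, with $\delta>0$ small. Up to sign, the resulting polynomial is oscillating and vanishes at $0$ and $1$. We apply Theorem 3.3 (iv) to it and let $\delta\to0$. By symmetry, it suffices to consider $i\le n/2$.

For $0<i<k$, Lemma 4.1 at the extremal points gives $h_i/c_i\le1/N_{ii}\le b_i(x_i)$. This tends to $0$, because $x_i<k\delta$.

For $i=k+j$ with $0\le j\le m/2$, we have $c_i\to\binom{2m}{2j}/\binom n{k+j}$. Write $t=\sin^2(\theta/2)$, so that $|f|\le(\frac12\sin\theta)^{2k}$. The point $x_i$ lies to the left of the zero $\theta=(2j+1)\pi/(2m)$. Therefore
$$\Lambda_n\le\max_{0\le j\le m/2}\Big(\frac12\sin\min\Big\{\frac{(2j+1)\pi}{2m},\frac\pi2\Big\}\Big)^{2k}\binom n{k+j}\binom{2m}{2j}^{-1}.$$
Taking $n$th roots and using (iii), we get $L\ge\inf_{0<\beta\le1/2}E(\beta)$, where
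$$E(\beta):=\frac75H(\beta)-H\Big(\frac3{20}+\frac{7\beta}{10}\Big)+\frac3{10}\log\frac2{\sin\pi\beta}.$$

Put $v:=(1-2\beta)^2\in[0,1)$ and $\zeta_l:=\sum_{q\text{ odd}}q^{-2l}$. We have
$$H(\beta)=\log2-\sum_{l\ge1}\frac{v^l}{2l(2l-1)},\qquad-\log\sin\pi\beta=\sum_{l\ge1}\frac{\zeta_lv^l}l.$$
Hence
$$E=0.7\log2+\sum_{l\ge1}\Big(\frac{0.3\,\zeta_l}l-\frac{1.4-0.7^{2l}}{2l(2l-1)}\Big)v^l.$$
The coefficients with $l\ge3$ are positive, since $\zeta_l\ge1$. Using $\zeta_1=\pi^2/8$, $\zeta_2=\pi^4/96$ and $\zeta_3\ge1$, we obtain
$$E\ge0.4852-0.085\,v+0.055\,v^2+0.057\,v^3.$$
The minimum of this cubic on $[0,1]$, attained at $v=0.453\ldots$, exceeds $0.463$. So $\gamma<e^{-0.463}<0.63$. ∎

Our last theorem shows that the best nodes for the eigenvalue and the best nodes for the conditioning are incompatible.

**Theorem 4.4.**

(i) *If nodes $\mathbf t=\mathbf t^n\in T_0$ satisfy $\limsup\kappa_\infty(M(\mathbf t))^{1/n}\le2$, then $\lambda(\mathbf t)^{1/n}\to1/2$. This applies to the Chebyshev extrema and to the nodes $\mathbf s^*$ of Theorem 3.4.*

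(ii) *For $1\le k\le n/2$,*
$$\frac k{en}\,\Lambda_n^{1/k}\le t_k^*\le e^9\,n\,\Lambda_n^{1/k}.$$

(iii) *$\log\kappa_\infty(M(\mathbf t^*))=(L+o(1))\,n\log n$.*

*Proof.* Write $\kappa:=\kappa_\infty(M(\mathbf t))=\|N(\mathbf t)\|_\infty$. Taking $X=Y=1$ in (4.2) gives
$$\max_jN_{ji}\le\prod_{k\ne i}|t_i-t_k|^{-1}\le2^n\kappa,\qquad0\le i\le n.\tag{4.7}$$

(i) By (4.7), $\prod_{k\ne i}|t_i-t_k|\ge4^{-n}e^{-o(n)}$, uniformly in $i$. By the lower semicontinuity of the logarithmic energy, every weak limit of the normalized counting measures of the nodes has energy at most $\log4$. The only such probability measure on $[0,1]$ is the arcsine distribution (see [19]). Thus $\mu_n\to\nu$. Lemma 4.2 and (4.4) give $\limsup\lambda(\mathbf t)^{1/n}\le1/2$. The reverse bound follows from $\lambda(\mathbf t)\ge1/\kappa$.

At the Chebyshev extrema, $\kappa$ is the largest modulus of a Bernstein coefficient of $T_n(1-2t)$, that is, $\max_j\binom{2n}{2j}/\binom nj=2^{n+o(n)}$. The nodes $\mathbf s^*$ minimize $\|N\|_2$, so their condition number is at most $n+1$ times this value.

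(ii) The lower bound is (4.6). For the upper bound, let $f^*$ be as in Theorem 3.3 (ii), and $c:=c(f^*)$. Besides $0$ and $1$, the polynomial $f^*$ has one zero in each interval $(t_l^*,t_{l+1}^*)$, $1\le l\le n-2$. Let $\eta_l$ be these zeros in the variable $\xi$. Factoring as in (4.2), we obtain, away from the zeros,
$$\sum_jc_jb_j(t)=|f^*(t)|\prod_l\exp\Gamma_1(\eta_l-\xi).$$
If $0<t<t_k^*$, then $|f^*(t)|\le h_i(f^*)=\Lambda_nc_i$ for some $1\le i\le k$. For this $i$,
$$\log b_i(t)\le\log\Lambda_n+\sum_l\Gamma_1(\eta_l-\xi).\tag{4.8}$$

Let $\xi_k\le0$ correspond to $t_k^*$, and restrict $\xi$ to the unit interval $[\xi_k-\log n-1,\ \xi_k-\log n]$. There $b_i(t)\ge e^{i\xi}(1+e^\xi)^{-n}\ge e^{k\xi-1}$. The zeros with $l\ge k$ contribute at most $(n-1)\log\frac{n+1}{n-1}\le2$ to (4.8). The contribution of the other $k-1$ zeros has mean value less than $k\pi^2/2<5k$ over the interval. So $k\xi-1\le\log\Lambda_n+2+5k$ for some $\xi$ in the interval. This gives
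$$\log t_k^*\le\xi_k\le\frac1k\log\Lambda_n+\log n+9.$$

(iii) For symmetric nodes $\mathbf t\in T_0$, put $\Pi:=\prod_{k=1}^nt_k$. We claim that
$$\frac{2^{-n}}\Pi\le\kappa\le\frac{(n+1)4^n}{\lambda(\mathbf t)\,\Pi}.\tag{4.9}$$
The first inequality is (4.7) with $i=0$. For the second, let $i\le n/2$. The coefficient of $X^iY^{n-i}$ in (4.2) satisfies
$$\binom niN_{ii}\ge\frac{\prod_{k<i}(1-t_k)\prod_{k>i}t_k}{\prod_{k\ne i}|t_i-t_k|}\ge2^{-n}\,\Pi\,\max_jN_{ji}.$$
Since $N_{ii}\le1/\lambda(\mathbf t)$, the entries of column $i$ are at most $4^n/(\lambda(\mathbf t)\Pi)$. The other columns are covered by symmetry, and (4.9) follows.

At the optimal nodes, (4.6) gives $\Pi\ge e^{-2n}\Lambda_n^{1+\log n}$. On the other hand, applying (ii) for $k\le n/\log n$ and $t_k^*\le1$ for the remaining indices gives
$$\log\frac1\Pi\ge\log\frac1{\Lambda_n}\sum_{k\le n/\log n}\frac1k-O(n).$$
By Theorem 4.3 (iii), $\log(1/\Pi)=(L+o(1))\,n\log n$. The result follows from (4.9). ∎

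## 5. Examples and further questions

Theorem 3.3 (ii) gives the optimal Bernstein nodes exactly in low degree. For $n=2$ and $n=3$, we can take $f^*=-b_1$ and $f^*=-b_1+b_2$, respectively. For $n=4$, take $f^*=-b_1+qb_2-b_3$. With $w=t(1-t)$, this polynomial equals $-4w+(8+6q)w^2$, and its inner heights are $4/(8+6q)$ and $(6q-8)/16$. They are proportional to $1$ and $q$ when $9q^2-16q-16=0$, that is, for $q=(8+4\sqrt{13})/9$. Table 5.1 compares the resulting values with those of the two classical choices of nodes.

| $n$ | $t_1^*$ | $\Lambda_n$ | $\lambda_{\min}$, Chebyshev extrema | $\lambda_{\min}$, nodes $i/n$ |
|---|---|---|---|---|
| 2 | 0.5 | $1/2$ | 0.5 | 0.5 |
| 3 | 0.2113 | $\sqrt3/6\approx0.2887$ | 0.2813 | 0.2222 |
| 4 | 0.0965 | $(5-\sqrt{13})/8\approx0.1743$ | 0.1585 | 0.0938 |

*Table 5.1. The first interior optimal node and the minimal eigenvalues.*

**Remark 5.1.** The superexponential condition number can be avoided while keeping most of the gain. Take as nodes the quantiles of the explicit measure $\bar\mu$ in the proof of Theorem 4.3 (ii). By (4.5), they satisfy $\lambda_{\min}\ge0.6^n/n^2$. Since $\bar\mu$ is bounded by a multiple of $\nu$, they also satisfy $t_k\ge c\,(k/n)^2$ for some constant $c>0$. So (4.9) gives $\kappa_\infty=e^{O(n)}$. By Theorem 4.4 (i), the growth rate of this condition number cannot be the optimal rate $2$.

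Three questions remain open. We do not know whether $\gamma$ has a closed form. We also do not know whether the minimizer in (4.1) is unique; by Theorem 4.3 (iii), uniqueness would give the optimal nodes a limiting distribution. Finally, for B-splines and NURBS the inner block of $N(\mathbf t)$ can be reducible, so the proof of Theorem 3.3 does not carry over. It would be interesting to know for which knots the optimal nodes are still unique.
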